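# Universal Bracketing Schemes for Learning Categorial Grammars from Strings

Claude

*Autonomous unpublished manuscript*

ABSTRACT. *A categorial grammar can be inferred from strings by first guessing their structures and then unifying categories. Trying every structure is expensive, while trying only flat ones misses some context-free languages. We ask how many tree shapes per string length are needed to miss none. We show that one shape is enough, and that it may be drawn at random. We also characterize the sets of shapes from which every grammar can be recovered, up to finitely many structures and without additional lexical ambiguity. Finally, we require the set of shapes to be recognized by a finite tree automaton. The optimal number of shapes of size n is then Θ(n²) for string languages, whereas almost all shapes are needed for structured languages.*

RÉSUMÉ. *On peut inférer une grammaire catégorielle à partir de chaînes en devinant leurs structures, puis en unifiant des catégories. Nous demandons combien de formes d'arbres par longueur sont nécessaires pour atteindre ainsi tous les langages algébriques. Une seule suffit, même tirée au hasard. Nous caractérisons aussi les ensembles de formes qui permettent de retrouver toute grammaire, à un nombre fini de structures près. Si l'ensemble doit être régulier, le nombre optimal de formes de taille n est Θ(n²) pour les langages de chaînes, et presque toutes les formes sont nécessaires pour les langages de structures.*

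KEYWORDS: *categorial grammars, unification, search space, regular tree languages.*

MOTS-CLÉS : *grammaires catégorielles, unification, espace de recherche, langages réguliers d'arbres.*

## 1. Introduction

Many inference algorithms build a grammar generating exactly their sample, and then generalize it by merging symbols. For regular languages this loses nothing: the target automaton is a quotient of the one built from any sufficiently complete sample (Dupont *et al.*, 1994). For context-free languages the first step is already a problem, because a string does not say which tree should be built on it.

The usual answer is to keep all trees available. To learn categorial grammars from strings, Kanazawa (1998) runs the unification algorithm of Buszkowski and Penn (1990) on every possible structure of each string. Sakakibara and Kondo (1999) pack all bracketings of a string into a table of cubic size before merging nonterminals. Distributional learners consider every way of cutting a string into a substring and a context (Clark *et al.*, 2007). Stolcke and Omohundro (1994) add a second operator, which creates constituents during the search.

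Tellier (2005; 2006) goes in the opposite direction. She gives each string a single flat structure, and finds that unification can still produce non-regular languages such as $a^nb^n$. She also observes the limits of this method: right-branching flat trees miss $a^nb^nc$, left-branching ones miss $ca^nb^n$, and both miss $ca^nb^nc$.

Her convention has three features. It ignores the letters, it offers one shape per length, and it is finite-state. Which of them is responsible for the missing languages? More precisely, *how many shapes per length must be offered, independently of the target and of its alphabet, for unification to reach every context-free language?* To our knowledge, this question has not been asked before.

After the definitions (section 2), we show that the first two features cost no language (section 3). There is a sequence of trees, one of each size and computable in linear time, from which every context-free language is reached. A random sequence has the same property with probability 1. The third feature does have a price, which we determine in section 4: a regular set of shapes needs quadratically many shapes per length, and quadratically many suffice. Section 5 draws the consequence for identification in the limit (Gold, 1967).

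These results concern the contents of the search space. We do not claim that this space can be explored in polynomial time.

## 2. Categorial Grammars and Bracketing Schemes

We assume familiarity with context-free grammars and tree automata (Gécseg *et al.*, 1984). Target languages never contain the empty string $\varepsilon$. This section recalls the unification algorithm and introduces the sets of shapes to be compared.

### 2.1. *Structures and Unification*

**Definition 1 (Categorial Grammars)** *An* atom *is a variable or the constant $S$.* Categories *are built from atoms with $/$ and $\backslash$. A **categorial grammar** (CG) $G$ is a finite set of assignments $\langle a,A\rangle$ of categories to letters. It is $k$-valued if no letter has more than $k$ categories, and* rigid *if it is 1-valued. Categories combine by the rules $FA: A/B\;\;B\to A$ and $BA: B\;\;B\backslash A\to A$.*

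*A **structure** is a binary tree with letters at its leaves and labels $FA$ or $BA$ at its internal nodes. The right daughter of an $FA$ node and the left daughter of a $BA$ node are* argument nodes, *and their sisters are* functor nodes. *An* analysis *in $G$ gives a category to each node of a structure, in agreement with $G$ and with the rules, the root receiving $S$. The set of structures having an analysis is $FL(G)$, and the set of their yields is $L(G)$.*

An analysis only uses subcategories of the categories assigned by $G$. So $FL(G)$ is a regular tree language.

**Definition 2 (The BP Algorithm)** *Let $D$ be a finite set of structures. Label every root by $S$ and every argument node by a new variable. Label every functor node by the category which makes the rule at its mother apply. The assignments read at the leaves form the grammar $GF(D)$.*

*A **grouping** is a partition of the leaves of $D$ such that the leaves of a block carry the same letter. A substitution* unifies *the grouping if it gives the same image to all labels within each block. $BP(D)$ is the set of grammars $\sigma(GF(D))$, where $\sigma$ is the most general unifier of a grouping. $BP_k(D)$ is the set of its $k$-valued members.*

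We have $FL(GF(D))=D$, and substitutions send analyses to analyses. Hence $D\subseteq FL(G)$ for every $G\in BP(D)$. If $\tau$ unifies a grouping whose most general unifier is $\sigma$, then $\tau=\rho\circ\sigma$ for some $\rho$, and therefore
$$FL(\sigma(GF(D)))\subseteq FL(\tau(GF(D))).\tag{1}$$

We use most general unifiers, as Kanazawa does, so $BP(D)$ is finite up to renaming. The definition of a unifying substitution in (Tellier, 2006) is more liberal. Our positive results hold under both conventions, but the lower bound of section 4.2 relies on ours.

### 2.2. *Schemes and their Search Space*

**Definition 3 (Schemes)** *A **shape** is a structure whose letters are replaced by $\bullet$. Its* size *is its number of leaves. A **scheme** $T$ is a set of shapes containing at least one shape of each size $n\geq1$. Its **width** is the function giving the number of its shapes of size $n$.*

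*A $T$-sample is a finite set of structures with pairwise distinct yields and with shapes in $T$. The **search space** $\mathcal G(T)$ is the union of the sets $BP(D)$ over all $T$-samples $D$.*

**Definition 4 (Universality)** *A scheme $T$ is **universal** if every $\varepsilon$-free context-free language, over any alphabet, is $L(G)$ for some $G\in\mathcal G(T)$. It is **structurally universal** if for every CG $G$ there is $G'\in\mathcal G(T)$ such that $FL(G')\subseteq FL(G)$ and $FL(G)\setminus FL(G')$ is finite.*

A structure using only the label $FA$ can be written in a unique way as
$$a(t_1,\dots,t_m)=FA(\dots FA(FA(a,t_1),t_2)\dots,t_m),\qquad m\geq0.$$
We thus view it as an ordered tree, with one *vertex* per letter, whose yield is read in preorder. The number $P_n$ of ordered trees with $n$ vertices is a Catalan number. With $P_0=1$, we have
$$P_n=\Theta\big(4^n(n+1)^{-3/2}\big).\tag{2}$$

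Kanazawa's strategy uses the scheme of all shapes, whose width is $2^{n-1}P_n$. Tellier's uses the *flat* shapes $\ell_1=\bullet$ and $\ell_{n+1}=\bullet(\ell_n)$.

**Example 1** *Let $D=\{c(a(b),c),\ c(a(a(b),b),c)\}$. Group the two initial $c$'s, the two final $c$'s, the three $b$'s, and the two $a$'s having one child. The resulting grammar is:*

- $a$: $X/B,\ (X/B)/X$;
- $b$: $B$;
- $c$: $(S/C)/X,\ C$.

*It generates $\{ca^nb^nc\mid n\geq1\}$. Two well-chosen shapes thus repair Tellier's counterexample. A universal scheme must serve all languages at once.*

## 3. One Shape per Length

We first characterize the structurally universal schemes and construct one of width 1. We then show that, for string languages, random shapes are sufficient.

### 3.1. *Structurally Universal Schemes*

A *context* is a shape or a structure in which one leaf is replaced by a hole $\square$. We write $\kappa[t]$ for the result of filling the hole of $\kappa$ with $t$.

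**Definition 5 (Pumping Families)** *A **pumping family** is a set of shapes $\{\lambda[\kappa^i[s]]\mid i\geq0\}$, where $s$ is a shape and $\lambda,\kappa$ are contexts whose holes are argument nodes.*

**Theorem 1 (Characterization of Structural Universality)** *A scheme $T$ is structurally universal if and only if it meets every pumping family. In this case:*

1. *if $G$ is $k$-valued, the grammar $G'$ of Definition 4 can be chosen $k$-valued;*
2. *if moreover some analysis in $G$ has an argument node of category $S$, this $G'$ satisfies $FL(G')=FL(G)$;*
3. *$T$ is universal.*

**Proof 1 (Proof of Theorem 1)** *Necessity.* Consider a pumping family, and put pairwise distinct letters on the leaves of $\lambda$, $\kappa$ and $s$. Label the root of $\lambda$ by $S$. Label the two holes and the roots of $\kappa$ and $s$ by one variable $x$. Complete the labelling as in Definition 2, and let $G$ be the grammar read at the letters.

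All arguments in $G$ are atoms. The atom $x$ is the final result of exactly two assignments, one from $\kappa$ and one from $s$. Every other atom is the final result of exactly one. So $FL(G)$ consists of the structures $\lambda[\kappa^i[s]]$. If $G'\in BP(D)$ is given by Definition 4, then $D$ is nonempty and $D\subseteq FL(G')\subseteq FL(G)$. Hence $T$ meets the family.

*Sufficiency.* Every tail of a pumping family is a pumping family, so $T$ contains arbitrarily large members of each of them.

Let $G$ be a CG. Following Kanazawa, we make it rigid by taking its assignments as letters: the grammar $\hat G$ assigns $A$ to the letter $\langle a,A\rangle$. We build finite sets $D_0=\emptyset,D_1,\dots$ included in $FL(\hat G)$.

Given $D_j$, group together all leaves carrying the same letter. The substitution which sends each variable to the category of its node in $\hat G$ unifies this grouping. The most general unifier therefore gives a rigid grammar $H_j$, some instance of which is included in $\hat G$. In particular,
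$$D_j\subseteq FL(H_j)\subseteq FL(\hat G).$$

If the regular set $FL(\hat G)\setminus FL(H_j)$ is finite, we stop. Otherwise it contains arbitrarily high structures. The number of consecutive functor nodes on a branch is bounded by the number of slashes in $G$. So some structure of this set has two argument nodes on one branch at which a deterministic bottom-up automaton for the set takes the same state. Pumping between them gives structures of the set whose shapes form a pumping family. Choose one whose shape is in $T$ and which is larger than all members of $D_j$, and add it to $D_j$ to obtain $D_{j+1}$.

The languages $FL(H_j)$ are pairwise distinct, since the structure added at step $j$ belongs to all the later ones. But no category of $H_j$ is larger than the corresponding category of $\hat G$, so there are finitely many possible $H_j$ up to renaming. The process therefore stops, with some $D_j$ and $H=H_j$.

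Now replace each letter $\langle a,A\rangle$ by $a$. The set $D_j$ becomes a $T$-sample $D$, because its members have distinct sizes. The grammar $H$ becomes some $G'\in BP(D)$. As $FL(G')$ and $FL(G)$ are the images of $FL(H)$ and $FL(\hat G)$, the grammar $G'$ satisfies Definition 4. It gives no letter more categories than $G$ does, which proves item 1.

*Item 2.* By hypothesis, $\hat G$ has a context $\kappa$ whose root has category $S$ and whose hole is an argument node of category $S$. Let $t\in FL(\hat G)$. For large $i$, both $\kappa^i[t]$ and $\kappa^i[\kappa^i[t]]$ belong to $FL(H)$. As $H$ is rigid, a subtree has at most one category in $H$. The second structure thus shows that the sister of the hole of $\kappa^i$ expects the argument $S$. The first then shows that $t\in FL(H)$.

*Item 3.* Take a grammar for $L$ in Greibach normal form (Greibach, 1965), in which $S$ occurs in no right-hand side. Turn it into an equivalent CG $G$ by the classical translation
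$$A\to aB_1\dots B_m\qquad\longleftrightarrow\qquad\langle a,(\dots(A/B_m)/\dots)/B_1\rangle.\tag{3}$$
Let $D$ and $G'$ be as above. Let $D'$ contain one structure, with shape in $T$, for each of the finitely many strings of $L\setminus L(G')$. Leaving each leaf of $D'$ alone in its block gives $G'\cup GF(D')\in BP(D\cup D')$. All arguments in this grammar are variables, and its two parts share no variable. So every analysis lies within one part, and the language generated is $L$. □

**Theorem 2 (One Shape Is Enough)** *There is a structurally universal, and hence universal, scheme $\{t_1,t_2,\dots\}$ of width 1, whose shape $t_n$ of size $n$ is computable in time $O(n)$.*

**Proof 2 (Proof of Theorem 2)** Encode the triples $(\lambda,\kappa,s)$ of Definition 5 in Polish notation, with a fixed number of bits per symbol. This code is prefix-free. Given $n$, write $r=\lfloor\sqrt n\rfloor$ in binary and delete the leading 1. If the result begins with the code of a triple whose family has a member of size $n$, let $t_n$ be this member. Otherwise let $t_n=\ell_n$. The triple has size $O(\log n)$, so the computation takes time $O(n)$.

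Each triple is designated by infinitely many $r$. The sizes in its family form an infinite arithmetic progression, which meets the interval $[r^2,(r+1)^2)$ for all large $r$. So the scheme meets the family, and Theorem 1 applies. □

### 3.2. *Witnesses for Greibach Rules*

The previous proof waits until the scheme offers an entirely correct structure. A random scheme rarely does so. We now show that a structure need only be correct at two adjacent vertices. The idea of exhibiting a rule by means of a context and a few substrings is borrowed from the characteristic samples of (Dupont *et al.*, 1994; Clark *et al.*, 2007).

In this subsection all structures use only $FA$. Let $\Gamma$ be a grammar in Greibach normal form, with start symbol $S$. We write $L(A)$ for the language of a nonterminal $A$. Derivation trees start from $S$, and their vertices are labelled by rules.

**Definition 6 (Links and Witnesses)** *An **inner link** $(r,i,r')$ consists of two rules $r=A\to aB_1\dots B_m$ and $r'=B_i\to bC_1\dots C_p$. It occurs in a derivation tree if $r'$ labels the $i$-th child of a vertex labelled by $r$. A **witness** for it is a structure*
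$$\kappa[a(t_1,\dots,t_{i-1},b(s_1,\dots,s_p),t_{i+1},\dots,t_m)]$$
*such that:*

- *each $t_j$ has its yield in $L(B_j)$, and each $s_j$ has its yield in $L(C_j)$;*
- *either $\kappa=\square$ and $A=S$, or the hole of $\kappa$ is an argument node and the yield $u\square v$ of $\kappa$ satisfies $uL(A)v\subseteq L(S)$.*

*A **root link** is a rule $r'=S\to bC_1\dots C_p$. It occurs in the derivation trees whose root it labels. Its witnesses are the structures $b(s_1,\dots,s_p)$, with the $s_j$ as above. A link is **recurrent** if it occurs in infinitely many derivation trees.*

Nothing is required of the internal shapes of $\kappa$, the $t_j$ and the $s_j$.

**Property 1 (Gluing Witnesses)** *Let $T$ be a scheme using only $FA$. If every recurrent link of $\Gamma$ has arbitrarily large witnesses with shapes in $T$, then $L(S)=L(G)$ for some $G\in\mathcal G(T)$.*

**Proof 3 (Proof of Property 1)** Choose one such witness for each recurrent link, with pairwise distinct sizes. Only finitely many strings have a derivation tree containing a non-recurrent link. For each of them which is not already the yield of a chosen witness, add a structure with shape in $T$. We obtain a $T$-sample $D$.

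In each witness, *mark* the displayed vertices $a$ and $b$ by the rules $r$ and $r'$ (only $b$, for a root link). Group the letters marked by the same rule, and leave all other letters alone. Write $x_\nu$ for the atom labelling the subtree rooted at a vertex $\nu$. Under (3), $GF(D)$ has a rule $x_\nu\to a\,x_{\nu_1}\dots x_{\nu_m}$ for each vertex $\nu$ with letter $a$ and children $\nu_1,\dots,\nu_m$.

Regard the nonterminals of $\Gamma$ other than $S$ as new variables. Let $\tau$ send the atoms of the marked vertices and of their children to the nonterminals prescribed by the marks, and fix all other variables. This is legitimate, because a root can only be marked by a rule for $S$. Clearly $\tau$ unifies the grouping. Let $\sigma$ be the most general unifier and $G=\sigma(GF(D))$.

*$L(G)\subseteq L(S)$.* We interpret the atoms of $\tau(GF(D))$ as languages. A nonterminal $A$ denotes $L(A)$. A remaining variable $x_\nu$ with no marked vertex below $\nu$ denotes the singleton of the yield of $\nu$. If there is a marked vertex below $\nu$, then $\nu$ is the root of a part of $\kappa$ with yield $u'\square v'$, and $x_\nu$ denotes $u'L(A)v'$.

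In every rule of $\tau(GF(D))$, the right-hand side then denotes a subset of the left-hand side:

- at a marked vertex, the rule belongs to $\Gamma$;
- at an unmarked child of a marked vertex, this is the first condition of Definition 6;
- at an unmarked root, this is the second condition, or the fact that an added string is in $L(S)$;
- at any other vertex, the two sides are equal.

By induction on derivations, $\tau(GF(D))$ generates a subset of $L(S)$. By (1), so does $G$.

*$L(S)\subseteq L(G)$.* The block of a rule $r$ gives a single rule $y_r\to a\,y_{r,1}\dots y_{r,m}$ of $G$. The witness of an inner link $(r,i,r')$ forces $y_{r,i}=y_{r'}$, and the witness of a root link $r'$ forces $y_{r'}=S$. So every derivation tree whose links are all recurrent gives an analysis in $G$. The other strings of $L(S)$ are yields of members of $D$. □

### 3.3. *Random Schemes*

**Theorem 3 (A Random Shape Is Enough)** *For each $n$, independently, draw $t_n$ uniformly among the $P_n$ shapes of size $n$ which use only $FA$. With probability 1, the scheme $\{t_1,t_2,\dots\}$ is universal.*

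**Proof 4 (Proof of Theorem 3)** Up to renaming, there are countably many grammars and links. By Property 1, it is enough to show that a fixed recurrent link almost surely has a witness of shape $t_n$ for infinitely many $n$.

Cutting a derivation tree around an occurrence of the link gives an outer pair of strings $(u,v)$ and the yields $z_1,\dots,z_m$ of the subtrees hanging from the link. These $m+1$ pieces can be chosen independently of each other. As the link is recurrent, one of them takes infinitely many lengths. Let it vary and fix the others. We obtain one string of length $n$ for each $n$ in an infinite set, where $n-|uv|-\sum_j|z_j|$ is 1 or 2.

At least $P_{|uv|}\prod_jP_{|z_j|}$ shapes make this string a witness. Indeed, any shape can be put on each $z_j$. If $u\neq\varepsilon$, take any ordered tree on $uv$ and insert the hole as the first child of the last letter of $u$. If $u=\varepsilon$, then $v=\varepsilon$ and the context is $\square$. By (2), the probability that $t_n$ is one of these shapes is at least
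$$c_m\left(\frac{n+1}{(|uv|+1)\prod_j(|z_j|+1)}\right)^{3/2},$$
where $c_m>0$ depends only on $m$. Only one factor of the denominator varies, and it is at most $n+1$. These events are independent and their probabilities are bounded away from 0. Almost surely, infinitely many of them occur. □

Witnesses are not rare. Suppose that right-hand sides have at most two nonterminals, and that the fixed pieces are shorter than $M$. Then $m\leq3$, and each length tried succeeds with probability $\Omega(M^{-9/2})$. This does not bound the whole sample, because many strings may use non-recurrent links.

The random scheme also separates our two notions of universality. As $\sum_n1/P_n$ converges, it almost surely contains only finitely many flat shapes. It therefore misses a pumping family, even among those using only $FA$.

## 4. Regular Schemes

A scheme is *regular* if it is a regular tree language. Both Kanazawa's scheme and Tellier's are regular. In this section we find the least width of a universal regular scheme, first for strings and then for structures.

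### 4.1. *A Universal Scheme of Quadratic Width*

**Definition 7 (The Scheme $Q$)** *Let $K_{0,0}=\square$. For $i\geq1$ and $j\geq0$, let*
$$K_{i,j}=\bullet(\underbrace{\bullet,\dots,\bullet}_{i-1},\square,\underbrace{\bullet,\dots,\bullet}_{j}).$$
*A shape is **nearly flat** if it is obtained from a flat shape by applying at most two contexts taken from $K_{1,0},K_{1,1},K_{1,2}$. The scheme $Q$ consists of all shapes*
$$K_{i,j}[\theta]\qquad\text{and}\qquad(K_{1,1})^i\big[\bullet(\bullet(\ell_p,\theta))\big],$$
*where $\theta$ is nearly flat.*

Each parameter counts the iterations of one fixed binary context, so $Q$ is regular. There are at most 13 nearly flat shapes of each size, so the width of $Q$ is at most $26n^2$.

**Theorem 4 (Quadratic Width Is Sufficient)** *The regular scheme $Q$ is universal.*

A witness for a branching rule involves four lengths: two for the context and two for the branches. Offering every combination would give cubic width. The second kind of shape in $Q$ only offers contexts with equally many letters on both sides. We therefore need a normal form in which every branching rule has such a context.

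Fix a nonempty context-free language $L\subseteq\Sigma^+$.

**Definition 8 (Tame Languages)** *A language $X$ is **balanced** if $uXv\subseteq L$ for some strings with $|u|=|v|\geq1$. A finite family of nonempty subsets of $\Sigma^+$ is **closed** if each member $X$ satisfies an equation of one of the following kinds, where $Y$ and $Z$ denote members:*

- *(E1) $X$ is a finite union of singletons and of terms $\alpha Y\beta$, where $\alpha,\beta$ are strings, $\alpha\neq\varepsilon$ and $|\beta|\leq2|\alpha|$;*
- *(E2) $X=\gamma YZ$, where $\gamma$ is a string of length 3, $Y$ is infinite and $X$ is balanced.*

*A language is **tame** if it belongs to a closed family.*

**Property 2 (Balanced Normal Form)** *$L$ is tame.*

**Proof 5 (Proof of Property 2)** Nonempty finite subsets of $\Sigma^+$ are tame, and a finite union of closed families is closed. We identify nonterminals with their languages.

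Given a grammar, call a language *good* if it is obtained from nonterminals and tame languages by finitely many applications of (E1) and (E2). Call a term *allowed* if it is a singleton, or a term $\alpha Y\beta$ as in (E1) with $Y$ good. If every nonterminal is a finite union of allowed terms, then all nonterminals are tame.

Balancing a context creates new branching rules, which must be balanced in turn. To avoid a regress, we proceed in three steps. In the first two, $R\subseteq\Sigma^+$ is a nonempty context-free language.

*Step 1: if $URV\subseteq L$, where $U$ and $V$ are infinite context-free languages, then $R$ is tame.*

By the pumping lemma there are $M\geq4$, $p$ and $q$ such that $U$ has strings of every length in $p+M\mathbb N$, and $V$ has strings of every length in $q+M\mathbb N$. So a language $X$ is balanced as soon as $uXv\subseteq R$ with $p+|u|\equiv q+|v|\pmod M$.

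Apart from finitely many strings, $R$ is the union of the languages $\alpha R_\alpha$, where $1\leq|\alpha|\leq2M$ and
$$R_\alpha=\{z\in(\Sigma^{2M})^+\mid\alpha z\in R\}.$$
It is enough to show that each nonempty $R_\alpha$ is tame. Take a grammar for it in quadratic Greibach normal form over the alphabet $\Sigma^{2M}$, without useless symbols. Its right-hand sides have the forms $w$, $wB$ and $wBC$, with $|w|=2M$. The first two are allowed terms. The third is a finite union of allowed terms if $B$ is finite.

Consider a rule $A\to wBC$ with $B$ infinite, and choose $u,v$ with $uAv\subseteq R$. Write $w=\alpha_1\gamma\alpha_2$ with $1\leq|\alpha_1|\leq M$, $|\gamma|=3$ and $p+|u\alpha_1|\equiv q+|v|\pmod M$. As $M\geq4$, the string $\alpha_2$ is nonempty, so $\alpha_2B$ is good and infinite. The language $\gamma(\alpha_2B)C$ is balanced, hence good. So $wBC$ is an allowed term.

*Preparation for steps 2 and 3.* Every $\varepsilon$-free context-free language has a grammar whose right-hand sides all begin and end with a letter. This is the double Greibach normal form (Rosenkrantz, 1967; Engelfriet, 1992). For an infinite language we may assume that all nonterminals are useful and infinite, by replacing the finite ones with their strings.

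Let $X$ be a nonterminal of such a grammar, with $uXv\subseteq L$. Put $\delta=|u|-|v|$ and $d=2|\delta|+5$. Rewrite all nonterminals $d$ times in parallel, starting from $X$. This expresses $X$ as a finite union of singletons and of *long forms*. These are sentential forms which contain a nonterminal, begin with at least $d$ letters, and end with at least $d$ letters.

Suppose that $wYW\subseteq X$, where $Y$ is a nonterminal, $W$ is context-free, and $w$ and all strings of $W$ have length at least $d$. Write $w=\alpha\gamma\alpha'$ with $|\alpha|=|\delta|+1$ and $|\gamma|=3$, so that $\alpha'\neq\varepsilon$. Let $\beta$ range over the strings of length $|\alpha|+\delta$ for which $W_\beta=\{z\mid z\beta\in W\}$ is nonempty. Then
$$wYW=\bigcup_\beta\ \alpha\,\big(\gamma(\alpha'Y)W_\beta\big)\,\beta.\tag{4}$$
Here $W_\beta\subseteq\Sigma^+$ is context-free, $|\beta|\leq2|\alpha|$, and $|u\alpha|=|\beta v|$. So the terms of (4) are allowed, provided that the $W_\beta$ are tame.

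*Step 2: if $u_0RV_0\subseteq L$, where $u_0$ is a string and $V_0$ is an infinite context-free language, then $R$ is tame.*

We may assume that $R$ is infinite, and take a grammar for it as above. Every nonterminal $X$ satisfies $uXV\subseteq L$ for some string $u$ and some infinite context-free $V$. Choose $v\in V$ and expand $X$. Cut each long form at its *first* nonterminal, writing it as $wYW$. As $(uwY)\,W_\beta\,(\beta V)\subseteq L$, each $W_\beta$ is tame by step 1. Equation (4) concludes.

*Step 3: $L$ is tame.*

We may assume that $L$ is infinite, and take a grammar for it as above. For a nonterminal $X$, choose $u,v$ with $uXv\subseteq L$ and expand $X$. This time, cut each long form at its *last* nonterminal, writing it as $WYz$. The string $z$ and all strings of $W$ have length at least $d$.

Put $p=|z|-\delta$, so that $p\geq1$ and $|z|\leq2p$. By sorting its strings according to their prefixes of length $p+3$, write $W$ as a finite union of singletons and of languages $\alpha\gamma W'$. Here $|\alpha|=p$, $|\gamma|=3$, and $W'\subseteq\Sigma^+$ is infinite and context-free.

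- A singleton $\{w\}$ contributes $wY\{z\}$. Equation (4) applies, and the quotients of $\{z\}$ are tame because they are finite.
- A language $\alpha\gamma W'$ contributes $\alpha(\gamma W'Y)z$. As $(u\alpha\gamma)\,W'\,(Yzv)\subseteq L$, the language $W'$ is tame by step 2. As $|u\alpha|=|zv|$, the language $\gamma W'Y$ is balanced. So the term is allowed. □

**Proof 6 (Proof of Theorem 4)** The empty language is obtained from the empty sample. Otherwise, take a closed family containing $L$, and fix one equation for each member. We turn it into a grammar $\Gamma$ in Greibach normal form. The members are nonterminals, and $L$ is the start symbol.

For each letter $b$, add a nonterminal $[b]$ whose only rule is $[b]\to b$. Call a rule *linear* if it has the form $A\to a$, or the form $A\to aB[b_1]\dots[b_h]$ with $0\leq h\leq2$. Each term of an equation (E1) becomes a chain of linear rules with new intermediate nonterminals. This is possible because $|\beta|\leq2|\alpha|$. An equation $X=abc\,YZ$ of kind (E2) becomes
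$$X\to aX',\qquad X'\to bX''Z,\qquad X''\to cY,$$
where $X'$ and $X''$ are new. We call the middle rule a *fork*. All other rules are linear. Every term begins with a letter, so, by induction on the length of strings, each member is generated by its own nonterminal.

We check the hypothesis of Property 1. A recurrent link containing no fork occurs in arbitrarily large derivation trees. Cut such a tree around the link. Put the context $K_{|u|,|v|}$ on the outer pair $(u,v)$, and put flat shapes on the yields of the hanging subtrees. We obtain a witness in which the part below the context is nearly flat. Its shape is in $Q$.

The links containing the fork of $X$ join it to $X\to aX'$, to $X''\to cY$, or to a rule $r'$ for $Z$. Such a rule $r'$ is linear. Let $\theta$ be a structure applying $r'$ at its root, with flat subtrees whose yields are in the required languages. Its shape is nearly flat. Choose $u,v$ with $|u|=|v|\geq1$ and $uXv\subseteq L$. Let $\kappa$ be the context of shape $(K_{1,1})^{|u|}$ and yield $u\square v$. For any flat structure $y$ with yield in $Y$, the structure
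$$\kappa\big[a(b(c(y),\theta))\big]$$
has its shape in $Q$ and is a witness for all three links. As $Y$ is infinite, these witnesses are arbitrarily large. □

### 4.2. *Quadratic Width Is Necessary*

We first show that unification never invents a local configuration. The argument is a familiar one in unification theory.

**Property 3 (Origin of Configurations)** *Let $G\in BP(D)$. For every internal node of an analysis in $G$, some analysis in $G$ of a member of $D$ has a node with the same category, the same left daughter category and the same right daughter category.*

**Proof 7 (Proof of Property 3)** Write $G=\sigma(GF(D))$, and let $V$ be the set of images under $\sigma$ of the labels of functor nodes of $D$. Define a map $e$ on categories. It fixes atoms. It sends $A/B$ to $e(A)/e(B)$ if $A/B\in V$, and to $S$ otherwise. It acts in the same way on $B\backslash A$.

Let $\tau(x)=e(\sigma(x))$ for each variable $x$. The subcategories of a label of $D$ are labels, and the non-atomic labels are those of functor nodes. By induction, $\tau(X)=e(\sigma(X))$ for every label $X$. So $\tau$ unifies the grouping and factors through $\sigma$. Hence $\tau(X)$ has at least as many slashes as $\sigma(X)$, which means that $e$ erases nothing from $\sigma(X)$.

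Every non-atomic subcategory of $G$ is therefore in $V$. In particular, the category of the functor daughter of the given node is the image of the label of a functor node of $D$. This category determines the direction of the rule and the two other categories. □

**Property 4 (Deep Branching)** *Let $T$ be universal and let $m,E\geq1$. In every residue class of sizes modulo $E$, some shape of $T$ has a node with at least $m$ leaves outside its subtree and at least $m$ leaves under each of its daughters.*

**Proof 8 (Proof of Property 4)** Choose $m'\geq m$ such that $m'+2m$ is in the given class. The language
$$L=\{\flat^{m'}\,e^r\,a^s\sharp^mb^s\,c^t\natural^md^t\,f^r\mid r,s,t\in E\mathbb N\}$$
is context-free, and all its lengths are in this class. Let $L=L(G)$, with $G\in BP(D)$ for a $T$-sample $D$.

Six additive quantities are constant on $L$: the numbers of $\flat$, $\sharp$ and $\natural$, and the differences $|z|_a-|z|_b$, $|z|_c-|z|_d$ and $|z|_e-|z|_f$. Subtrees of the same category can be exchanged between analyses. So the category of a node determines these six quantities for its yield $z$. As there are finitely many categories, the three differences are bounded in absolute value by some integer $\Delta$.

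Take an analysis of the string with $r=s=t=N>3\Delta+1$. Descend from the root, always to a daughter with the most $b$'s, until at most $2\Delta+1$ of them remain. At least $\Delta+1$ remain, so the number of $a$'s is between 1 and $3\Delta+1$. This node therefore has its yield in $a^+\sharp^mb^+$. In the same way, some node has its yield in $c^+\natural^md^+$, and some node has a yield which begins with $e$ and ends with $f$.

The first two nodes are disjoint and lie below the third. Their lowest common ancestor thus covers no $\flat$, and has all the $\sharp$'s under its left daughter and all the $\natural$'s under its right daughter. By Property 3, the same is true of a node of some member of $D$. This member has its yield in $L$, so its shape is as required. □

This extends Tellier's counterexamples to much larger schemes. For instance, the shapes in which every internal node has a leaf daughter form a scheme of exponential width which is not universal.

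For a regular scheme, deep branching yields three independent loops. Counting such loops is the standard way of bounding a polynomial degree of growth from below; see (Gallot *et al.*, 2025) for tree automata.

**Theorem 5 (Quadratic Lower Bound)** *For every universal regular scheme $T$ there is $c>0$ such that, for all large $n$, $T$ has at least $cn^2$ shapes of size $n$.*

**Proof 9 (Proof of Theorem 5)** Take a deterministic bottom-up automaton for $T$, with $q$ states. A *loop* is a pair of nodes with the same state, one strictly below the other. Its *weight* is the number of leaves added by repeating it once. Repeating a loop preserves membership in $T$.

Put $m=q2^{q+1}$ and $E=m!$. A subtree with more than $2^q$ leaves contains one with between $2^q+1$ and $2^{q+1}$ leaves. The height of the latter exceeds $q$, so it contains a loop of weight at most $m$.

Fix a residue class modulo $E$. Let $t$ and its node $\nu$ be given by Property 4, and let $n_0$ be the size of $t$. The subtree of each daughter of $\nu$ contains a loop of weight at most $m$. A third such loop is found in one of two ways:

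- if some subtree hanging from the path between the root and $\nu$ has more than $2^q$ leaves, take a loop inside it;
- otherwise the path has at least $2q$ edges, and its first $q+1$ nodes contain a loop of weight at most $q2^q$.

The three weights divide $E$. So, for all $x,y,z\in\mathbb N$, we obtain a shape $t(x,y,z)\in T$ by adding $xE$ leaves outside $\nu$, $yE$ leaves under its left daughter and $zE$ leaves under its right daughter.

For $y,z\geq n_0$, these shapes are pairwise distinct. Indeed, $\nu$ can be located in $t(x,y,z)$. In the first case its address is unchanged. In the second it is the highest node whose two daughters both have more than $n_0$ leaves. The sizes of these daughters give $y$ and $z$, and the total size gives $x$.

For $N\geq2n_0$, the scheme thus has at least $\binom{N-2n_0+2}{2}$ shapes of size $n_0+NE$. As there are finitely many residue classes, the theorem follows. □

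### 4.3. *Regular Schemes at the Structure Level*

For structured languages, no regular scheme improves significantly on the exhaustive strategy.

**Theorem 6 (Almost All Shapes Are Needed)** *A regular scheme is structurally universal if and only if, for some $q$, it contains every shape having more than $q$ argument nodes on some branch. The proportion of shapes of size $n$ which it omits then decreases exponentially with $n$.*

**Proof 10 (Proof of Theorem 6)** A scheme satisfying the condition meets every pumping family. Conversely, let a deterministic automaton with $q$ states recognize $T$. If a shape outside $T$ has more than $q$ argument nodes on a branch, two of them have the same state. Pumping between them gives a family disjoint from $T$. The equivalence now follows from Theorem 1.

Extend the notation of section 2.2 by listing the arguments of each letter in their order of application. A shape becomes an ordered tree with a label $FA$ or $BA$ on each non-root vertex. The number of argument nodes on a branch is the depth of the corresponding vertex. So an omitted shape has a bracket word, of length $2(n-1)$, without $q+1$ consecutive opening brackets. There are $O(\eta^n)$ such words, where $\eta=(2^{q+1}-1)^{2/(q+1)}<4$. We conclude by (2). □

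## 5. Learning from Strings with a Scheme

We finally return to identification in the limit. Fix an alphabet $\Sigma$, an integer $k$, and a scheme $T$ whose shapes of size $n$ can be listed from $n$. Algorithm 1 only builds structures offered by $T$. Its selection rule, which compares languages on strings of bounded length, is taken from Kanazawa.

**Algorithm 1** learning with the scheme $T$

**Require:** strings $s_0,\dots,s_n$, and the list of candidates built from $s_0,\dots,s_{n-1}$

1. For every $T$-sample $D$ with yields among $s_0,\dots,s_n$, append the new members of $BP_k(D)$ to the list.
2. Call a candidate *consistent* if it generates $s_0,\dots,s_n$.
3. Output the first consistent candidate $G$, if there is one, for which $L(G)\cap\Sigma^{\leq n}$ is minimal under inclusion among consistent candidates.

**Theorem 7 (Learnability)** *Algorithm 1 identifies in the limit, from strings, the $k$-valued members of $\mathcal G(T)$ over $\Sigma$. If $T$ is universal, every nonempty context-free language in $\Sigma^+$ is identified for all large $k$.*

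**Proof 11 (Proof of Theorem 7)** We use the finite elasticity theorem of (Kanazawa, 1998). It states that there are no infinite sequences of strings $w_0,w_1,\dots$ and of languages $L_1,L_2,\dots$ of $k$-valued CGs over $\Sigma$ such that $w_0,\dots,w_{i-1}\in L_i$ and $w_i\notin L_i$ for all $i\geq1$.

It follows that the target $L$ has a finite subset $C$ such that every $k$-valued language containing $C$ contains $L$. Otherwise two such sequences could be built step by step inside $L$.

A grammar for $L$ eventually enters the list. Let $G^*$ be the first one. Once $C$ has been read, every consistent candidate generates a superset of $L$, so $G^*$ is minimal in step 3. Each of the finitely many earlier candidates either misses a string of $L$ or generates a strict superset of $L$. From some point on, it is inconsistent or not minimal. So the output converges to $G^*$. The second statement follows from Definition 4. □

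With the scheme of Theorem 2, each string is bracketed once, in linear time, as in Tellier's algorithm. By item 2 of Theorem 1, every $k$-valued grammar in which a sentence can occur as an argument is then identified with the same value of $k$.

## 6. Conclusion

The languages missed by flat structures are not lost because the learner commits to one tree per string. The least width of a scheme is as follows.

| | arbitrary schemes | regular schemes |
|---|---|---|
| universal | 1, even at random | $\Theta(n^2)$ |
| structurally universal | 1, computable in linear time | $(1-o(1))\,2^{n-1}P_n$ |

Unification alone, started from a grammar with one assignment per letter of the sample, can thus reach every $\varepsilon$-free context-free language, just as state merging reaches every regular one. The choice of the subsample and of the grouping remains expensive.

Two questions are left open. We do not know whether the universality of a regular scheme is decidable. Our schemes also ignore the letters, and a tree automaton allowed to read them might need fewer than quadratically many structures per string.
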